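# A topological characterization of calmness for smooth inequality and conic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $g(x)\in\Lambda$, where $g$ is a continuously differentiable map from $\mathbb R^n$ into a Banach space and $\Lambda$ is closed and convex. We prove that calmness is equivalent to a topological property of the set of complementary pairs of feasible points and multipliers. For finite or compactly indexed systems of $\mathcal C^1$ inequalities in $n$ variables, it follows that two data determine calmness. One is the feasible set with its active indices, up to local homeomorphism. The other is the list of positively independent sets of active gradients at the reference point. A finite $\mathcal C^1$ inequality system is calm if and only if an explicit set is locally a topological $n$-manifold. If its data are also analytic or semialgebraic, this can be decided from the homology of a finite simplicial complex. The invariance fails when $\Lambda$ is a union of polyhedra, and our example disproves a calmness criterion of Henrion and Outrata for such sets. Applications concern a topological form of the Abadie condition and error bounds for exposed faces of convex cones.

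**Key words.** Calmness – error bounds – semi-infinite systems – constraint qualifications – invariance of domain

## 1. Introduction

Let $Y$ be a Banach space, $\Lambda\subseteq Y$ a closed set and $g:\mathbb R^n\to Y$ a continuous map. The constraint $g(x)\in\Lambda$ gives rise to the multifunction

$$M(y):=\{x\in\mathbb R^n\mid g(x)+y\in\Lambda\}.\tag{1}$$

Fix $\bar x\in M(0)$. The *Aubin property* is a Lipschitz estimate, near $\bar x$, between the values of $M$ at any two small parameters. *Calmness* at $(0,\bar x)$ only asks that the points of $M(y)$ near $\bar x$ lie within distance $O(\|y\|)$ of $M(0)$. By [10, Sect. 1], it is equivalent to the error bound

$$\exists L,\varepsilon>0:\quad d_{M(0)}(x)\le L\,d_\Lambda(g(x))\quad\forall x\in\mathbb B(\bar x,\varepsilon).\tag{2}$$

This estimate is the usual hypothesis behind exact penalties, multiplier rules and the calculus of normal cones ([9], [11]).

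For smooth inequalities, the Aubin property amounts to the Mangasarian–Fromovitz constraint qualification (MFCQ), that is, to positive independence of the active gradients at $\bar x$. Calmness cannot be read off from these gradients. Henrion and Outrata [10] proposed to supplement them with the active index sets at neighboring feasible points. They proved that a finite system $g_i(x)\le0$ of class $\mathcal C^1$ is calm under two conditions:

1. The Abadie constraint qualification (ACQ) holds: the contingent cone to $M(0)$ at $\bar x$ equals the linearized cone.
2. One has $0\notin\operatorname{conv}\{\nabla g_i(\bar x)\mid i\in S\}$ whenever $S$ is the active set at boundary points $x\ne\bar x$ of $M(0)$ arbitrarily close to $\bar x$.

They also proved a version for infinite systems with Lipschitz gradients, and stated one for unions of polyhedra. Condition 1 is necessary but not sufficient, and condition 2 is not necessary. This leaves open how much of calmness is encoded in the active sets and the positive dependences at $\bar x$.

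Many further sufficient conditions have been found since; see, e.g., [1], [3], [7]. For smooth $g$ and convex $\Lambda$ there are also exact criteria of two kinds. The first kind bounds the subgradients of a residual away from zero at *infeasible* points ([11], [13]; see [12] for a form with index sets). The second requires every unit normal to $M(0)$ near $\bar x$ to have a multiplier, with a *uniform bound* ([24]). For finitely many differentiable convex inequalities, (ACQ) at all nearby feasible points suffices ([14]), but this fails without convexity (Example 2 below).

Two results point to a role for topology. A calm system of smooth equations has a manifold as its solution set ([2]). For compact feasible sets, (MFCQ) characterizes the persistence of the homeomorphism type under small perturbations of the data ([8]).

The aim of this paper is to show that, for $\mathcal C^1$ maps $g$ and convex $\Lambda$, the Lipschitz estimate (2) is equivalent to a topological condition (Theorem 1). For finite or compactly indexed systems of $\mathcal C^1$ inequalities in $n$ variables, the main consequence is the following (Theorem 2).

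> *Suppose that the feasible sets of two such systems are homeomorphic near the reference points, by a map which matches these points and preserves active indices. Suppose also that the same sets of active gradients are positively independent at the two reference points. Then one system is calm if and only if the other is.*

No Lipschitz or Hölder property is required of the homeomorphism, and it need not extend to infeasible points. Thus the data of condition 2, together with their topology, decide calmness completely. Tangent cones and multiplier bounds are not needed. The result concerns the existence of $L$ in (2), not its size.

Section 2 fixes the notation and the topological tools. Section 3 contains the characterization, its forms for infinite and finite inequality systems, and a counterexample for unions of polyhedra. The counterexample shows that Theorem 2 of [10] is false as stated. Section 4 gives two applications.

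## 2. Notation

We use the Euclidean norm on $\mathbb R^n$, $n\ge1$. We write $\mathbb B(x,r)$ for a closed ball, $d_A$ for the distance to $A$, $C^0$ for the negative polar of a cone $C$, and $t^+:=\max\{t,0\}$. The symbols $\hat N_A$ and $N_A$ denote the Fréchet and the limiting normal cone, which agree for convex $A$. The unit ball of $Y^*$ always carries the weak$^*$ topology.

A continuous map between locally compact Hausdorff spaces is *proper* if preimages of compact sets are compact. Such a map is closed. For a locally compact Hausdorff space $U$, let $H^k_c(U)$ be its Čech cohomology with compact supports and coefficients in $\mathbb Z_2$. We use the following standard facts ([6], [17], [22]).

**(H1)** An open inclusion $U\subseteq U_0$ induces an *extension map* $H^k_c(U)\to H^k_c(U_0)$. A proper map induces a pull-back, and the two operations commute. For a compact pair $(C,D)$ one has $H^k_c(C\setminus D)=\check H^k(C,D)$. The latter group is homotopy invariant and is the direct limit of the relative cohomology groups of nerves of finite open covers.

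**(H2)** (Vietoris–Begle) A proper surjection with contractible fibers induces isomorphisms in $H_c^k$.

**(H3)** A continuous map $F:U\to\mathbb R^n$ with compact zero set has a *degree class* $e(F)\in H^n_c(U)$. It is obtained by pulling back, near the zeros, the generator belonging to a small open ball around $0$. It vanishes if $F$ has no zeros. It is compatible with pull-backs, and with extension from open sets containing all zeros. It is unchanged by homotopies whose zeros stay in a compact set.

**(H4)** If $P$ is a closed subset of an open set in $\mathbb R^n$, then $H^n_c(P)$ is spanned by the degree classes of the maps $x\mapsto x-p$, $p\in P$. For $P=\mathbb R^n$ these classes are nonzero.

**Definition 1.** A compact subset $Z$ of a locally compact Hausdorff space $K$ is *$n$-essential* in $K$ if it has an open neighborhood $U_0$ such that the extension map $H^n_c(U)\to H^n_c(U_0)$ is nonzero for every open $U$ with $Z\subseteq U\subseteq U_0$.

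The model case is classical: a point of a closed set $P\subseteq\mathbb R^n$ is $n$-essential in $P$ exactly when it is an interior point.

In Definition 1 one may shrink $U_0$, and one may restrict $U$ to a base of neighborhoods of $Z$. So the property depends only on an arbitrarily small neighborhood of $Z$. We note two consequences.

**(E1)** Let $f:K\to P$ be a proper surjection with contractible fibers. Then $f^{-1}(p)$ is $n$-essential in $K$ if and only if $p$ is $n$-essential in $P$. Indeed, the preimages of open neighborhoods of $p$ form a base at $f^{-1}(p)$, and (H2) applies to each of them.

**(E2)** The vertex of the open cone over a finite simplicial complex $\Sigma$ is $n$-essential if and only if the reduced homology group $\tilde H_{n-1}(\Sigma;\mathbb Z_2)$ is nonzero. Indeed, each truncated open cone has $H^n_c\cong\tilde H^{n-1}(\Sigma;\mathbb Z_2)$, and the extension maps between them are isomorphisms.

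**Lemma 1.** *Let $Z_i$ be closed subsets of compact Hausdorff spaces $K_i$, $i=1,2$. Let $f:K_1\to K_2$ and $h:K_2\to K_1$ be continuous, with*

$$f(K_1\setminus Z_1)\subseteq K_2\setminus Z_2,\qquad h(K_2\setminus Z_2)\subseteq K_1\setminus Z_1.$$

*Suppose that $h\circ f$ is homotopic to the identity through maps sending $K_1\setminus Z_1$ into itself. If $Z_1$ is $n$-essential in $K_1$, then $Z_2$ is $n$-essential in $K_2$.*

*Proof.* Take $U_0\supseteq Z_1$ as in Definition 1. Then $V_0:=K_2\setminus f(K_1\setminus U_0)$ is an open neighborhood of $Z_2$. Let $V$ be open with $Z_2\subseteq V\subseteq V_0$. Remove from $K_1$ the set $h(K_2\setminus V)$ and the track of $K_1\setminus U_0$ under the homotopy. What remains is an open set $U$ with $Z_1\subseteq U\subseteq U_0$. By homotopy invariance, the composition

$$\check H^n(K_1,K_1\setminus U)\xrightarrow{h^*}\check H^n(K_2,K_2\setminus V)\to\check H^n(K_2,K_2\setminus V_0)\xrightarrow{f^*}\check H^n(K_1,K_1\setminus U_0)$$

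is the extension map from $U$ to $U_0$, which is nonzero. Hence the middle arrow is nonzero. □

## 3. Characterization of calmness

Except in Section 3.3, we assume that $\Lambda$ in (1) is closed and convex, that $g$ is continuously differentiable, and that $\bar x\in M(0)$. Our criterion involves the set of complementary pairs and its subset of abnormal multipliers at $\bar x$:

$$\begin{aligned}K&:=\{(x,\lambda)\mid x\in M(0),\ \lambda\in N_\Lambda(g(x)),\ \|\lambda\|\le1\},\\ Z&:=\{(\bar x,\lambda)\in K\mid\nabla g(\bar x)^*\lambda=0\}.\end{aligned}\tag{3}$$

Both calmness and the $n$-essentiality of $Z$ depend only on $g$ near $\bar x$. In the proofs we may therefore multiply $g-g(\bar x)$ by a smooth cutoff function. Then $\nabla g$ is bounded by a constant $\kappa$ and has a nondecreasing modulus of continuity $\omega$ with $\omega(0+)=0$. Put $\rho:=d_\Lambda\circ g$ and

$$\Gamma:=\{(x,\lambda)\mid\lambda\in\partial d_\Lambda(g(x))\},\qquad\pi(x,\lambda):=(x,\nabla g(x)^*\lambda),\qquad G:=\pi(\Gamma).$$

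The set $\Gamma$ is closed in the product of $\mathbb R^n$ with the dual unit ball. The map $\pi:\Gamma\to\mathbb R^{2n}$ is proper and has convex fibers. Thus $G$ is closed, and its sections $\{v\mid(x,v)\in G\}$ are nonempty, convex and bounded by $\kappa$.

For $y\in\Lambda$, the set $\partial d_\Lambda(y)$ consists of the normals to $\Lambda$ at $y$ of norm at most one. Hence $K$ is the part of $\Gamma$ over $M(0)$, and

$$\pi(K)=G_0:=\{(x,v)\in G\mid x\in M(0)\},\qquad Z=\pi^{-1}(\bar x,0).\tag{4}$$

The subgradient inequality for $d_\Lambda$ gives

$$\rho(x')\ge\rho(x)+\langle v,x'-x\rangle-\omega(\|x'-x\|)\|x'-x\|\quad\forall(x,v)\in G\ \ \forall x'\in\mathbb R^n.\tag{5}$$

Adding two such inequalities shows that $G$ is submonotone, in the terminology of [23]:

$$\langle v-v',x-x'\rangle\ge-2\omega(\|x-x'\|)\|x-x'\|\quad\forall(x,v),(x',v')\in G.\tag{6}$$

The next lemma is the known criterion at infeasible points ([11], [13]). We include its proof.

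**Lemma 2.** *$M$ is calm at $(0,\bar x)$ if and only if $G_0$ is a neighborhood of $(\bar x,0)$ in $G$.*

*Proof.* Assume (2), and let $(x,v)\in G\setminus G_0$ with $x\in\mathbb B(\bar x,\varepsilon)$. Applying (5) to a point $x'\in M(0)$ nearest to $x$, we get

$$L^{-1}\le\|v\|+\omega(\|x-\bar x\|).$$

So such pairs cannot converge to $(\bar x,0)$.

If (2) fails, there are $x_k\to\bar x$ with $d_{M(0)}(x_k)>k\rho(x_k)$. Let $u_k$ minimize $\rho+k^{-1}\|\cdot-x_k\|$. Then

$$\|u_k-x_k\|\le k\rho(x_k)<d_{M(0)}(x_k),$$

so $u_k\notin M(0)$ and $u_k\to\bar x$. Fermat's rule and the chain rule [4, Theorem 2.3.10] yield $v_k$ with $(u_k,v_k)\in G$ and $\|v_k\|\le k^{-1}$. □

The main step is to show that interior points of a closed subset of $G$ can be recognized from that subset alone. If $\nabla g$ is Lipschitz, then $G$ is a manifold by Minty's parametrization ([18], [19]), and this is the classical invariance of domain. For $\mathcal C^1$ data the Minty maps need not be injective. They do have small fibers, which lets us use an argument going back to Eilenberg [5].

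**Proposition 1.** *Let $P\subseteq G$ be closed and $q\in P$. Then $q$ is $n$-essential in $P$ if and only if $P$ is a neighborhood of $q$ in $G$.*

*Proof.* For $t\ge0$ and $q'\in G$, define proper maps from $G$ to $\mathbb R^n$ by

$$\Phi_t(x,v):=x+tv,\qquad F_{t,q'}:=\Phi_t-\Phi_t(q').$$

Suppose that $t>0$ and $\Phi_t(x,v)=\Phi_t(x',v')$. Then $x-x'=-t(v-v')$, so $\|x-x'\|\le2\kappa t$, and (6) gives $\|v-v'\|\le2\omega(2\kappa t)$. Thus, for $t>0$, every fiber of $\Phi_t$ has diameter at most

$$\eta(t):=2\kappa t+2\omega(2\kappa t).$$

The function $\eta$ is nondecreasing and $\eta(0+)=0$.

Assume first that $P$ contains an open neighborhood $U_0$ of $q$ in $G$. The map $\Phi_0$ is onto and has convex fibers. By (H2) and (H4), $e(F_{0,q})\neq0$ in $H^n_c(G)$. By homotopy, $e(F_{t,q})\ne0$ for every $t$. Any open $U$ with $q\in U\subseteq U_0$ contains all zeros of $F_{t,q}$ for small $t>0$. Then $e(F_{t,q}|_U)$ has nonzero image in $H^n_c(G)$, hence also in $H^n_c(U_0)$. So $q$ is $n$-essential.

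Now assume that $P$ is not a neighborhood of $q$. Let $V_0$ be any bounded open neighborhood of $q$ in $G$. We shall find a smaller one, $V$, for which the extension map

$$H^n_c(V\cap P)\to H^n_c(V_0\cap P)\tag{7}$$

is zero. This will complete the proof.

Choose $r>0$ with $G\cap\mathbb B(q,2r)\subseteq V_0$, and $\tau>0$ with $\eta(\tau)<r$. Since $\Phi_\tau$ is a closed map, there is an open ball $O$ around $\Phi_\tau(q)$ such that

$$V:=\Phi_\tau^{-1}(O)\subseteq\mathbb B(q,r).$$

For $q',q''\in V$ and $s,t\in(0,\tau]$ we have homotopies

$$F_{t,q'}\simeq F_{\tau,q'}\simeq F_{\tau,q''}\simeq F_{s,q''}.$$

The outer two vary the first index, and their zeros stay in $\mathbb B(q,2r)$. The middle one is linear, and its zeros stay in $V$ because $O$ is convex. By assumption we can take $q''\in V\setminus P$. If $\eta(s)<d_P(q'')$, then $F_{s,q''}$ has no zero in $P$. Therefore

$$e\big(F_{t,q'}|_{V_0\cap P}\big)=0\quad\forall q'\in V\ \ \forall t\in(0,\tau].\tag{8}$$

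It remains to see that the classes in (8) span the image of (7). Put $C:=P\cap\operatorname{cl}V_0$ and $D:=C\setminus V$, and let

$$\alpha\in H^n_c(V\cap P)=\check H^n(C,D).$$

The class $\alpha$ is represented on the nerve of a finite open cover $\{U_j\}$ of $C$. Choose $t\in(0,\tau]$ such that $\eta(t)$ is less than a Lebesgue number of this cover, and let $f:=\Phi_t|_C$. Every fiber of $f$ lies in some $U_j$. Hence the sets

$$W_j:=f(C)\setminus f(C\setminus U_j)$$

form an open cover of $f(C)$, and $\{f^{-1}(W_j)\}$ refines $\{U_j\}$. The nerve of $\{W_j\}$ for the pair $(f(C),f(D))$ coincides with the nerve of $\{f^{-1}(W_j)\}$ for $(C,D)$. Consequently $\alpha=f^*\beta$ for some

$$\beta\in\check H^n(f(C),f(D))=H^n_c(f(C)\setminus f(D)).$$

By (H4), $\alpha$ is a finite sum of classes $e((\Phi_t-p)|_{V\cap P})$ with $p\in f(C)\setminus f(D)$. Each such $p$ equals $\Phi_t(q')$ for some $q'\in V$, and $\Phi_t-p$ has no zero in $D$. So (7) sends each summand to one of the classes in (8). Hence it sends $\alpha$ to zero. □

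**Theorem 1.** *In (1), let $g:\mathbb R^n\to Y$ be continuously differentiable, let $\Lambda$ be closed and convex, and let $\bar x\in M(0)$. With $K$ and $Z$ from (3), the following are equivalent:*

1. *$M$ is calm at $(0,\bar x)$.*
2. *$Z$ is $n$-essential in $K$.*
3. *There is a closed set $K'\subseteq K$ with convex sections $\{\lambda\mid(x,\lambda)\in K'\}$ such that $Z\cap K'$ is nonempty and $n$-essential in $K'$.*

*Proof.* Statement 3 is local as well, since $K'$ may be restricted to a closed ball around $\bar x$. So the cutoff made above is harmless.

Let $K'\subseteq K$ be closed, have convex sections and meet $Z$. Then $\pi$ maps $K'$ properly, with convex fibers, onto a closed subset of $G_0$. The fiber over $(\bar x,0)$ is $Z\cap K'$. By (E1) and Proposition 1, this fiber is $n$-essential in $K'$ if and only if $\pi(K')$ is a neighborhood of $(\bar x,0)$ in $G$.

For $K'=K$, relation (4) and Lemma 2 now give the equivalence of 1 and 2. Since $\pi(K')\subseteq G_0$, Lemma 2 also shows that 3 implies 1. Finally, 2 implies 3 with $K'=K$. □

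*Remark 1.* The pair $(K,Z)$ involves the derivative of $g$ only through the kernel of $\nabla g(\bar x)^*$. For $Y=\mathbb R^m$, the Aubin property holds exactly when $Z$ is a single point ([21, Example 9.44]). Theorem 1 describes calmness in terms of the same set: $Z$ may be large, but it must lie in $K$ in the way an interior point lies in $\mathbb R^n$.

### 3.1. Calmness of compactly indexed inequalities

Let $T$ be a compact metric space, possibly finite. Let $g:\mathbb R^n\times T\to\mathbb R$ and $\nabla_xg$ be continuous, and consider

$$g(x,z)\le0\quad\forall z\in T.\tag{9}$$

This is (1) for the $\mathcal C^1$ map $x\mapsto g(x,\cdot)$ into $Y=\mathcal C(T)$, with $\Lambda$ the cone of nonpositive functions. For feasible $x$ let $I(x):=\{z\mid g(x,z)=0\}$. Put $a(z):=\nabla_xg(\bar x,z)$ and

$$\mathcal F:=\{S\subseteq I(\bar x)\mid S\text{ is finite},\ 0\notin\operatorname{conv}a(S)\}.$$

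Thus $\mathcal F$ lists the finite active subsystems satisfying (MFCQ) at $\bar x$, including the empty one.

By a *measure* we mean a nonnegative Borel measure on $T$ of mass at most one. With $b(\mu):=\int a\,d\mu$, definition (3) becomes

$$K=\{(x,\mu)\mid x\in M(0),\ \operatorname{supp}\mu\subseteq I(x)\},\qquad Z=\{(\bar x,\mu)\in K\mid b(\mu)=0\}.$$

The set $Z$ depends on the numerical values of the gradients. A reweighting of measures will show that only $\mathcal F$ matters. Define

$$R\mu:=\min\{1,\langle a(\cdot),b(\mu)\rangle^+\}\,\mu .$$

The density depends continuously on $\mu$ in the maximum norm. Hence $R$ is weak$^*$ continuous. Moreover $0\le R\mu\le\mu$, and $R\mu=0$ if $b(\mu)=0$.

Call a measure *one-sided* if it is nonzero and concentrated on a Borel set all of whose finite subsets belong to $\mathcal F$.

**Lemma 3.** *Every one-sided measure $\nu$ satisfies $b(\nu)\ne0$. If $\operatorname{supp}\mu\subseteq I(\bar x)$ and $b(\mu)\ne0$, then $R\mu$ is one-sided, and $b$ has no zero on the segment $[\mu,R\mu]$.*

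*Proof.* The mean of a bounded random vector with values in a convex subset of $\mathbb R^n$ belongs to that subset, whether or not the subset is closed. So if $\nu\neq0$ is concentrated on $H$ and $b(\nu)=0$, then $0\in\operatorname{conv}a(S)$ for some finite $S\subseteq H$. This proves the first claim.

For the second, note that $\int\langle a,b(\mu)\rangle\,d\mu=\|b(\mu)\|^2>0$. Hence $R\mu$ is nonzero and concentrated on

$$\{z\in I(\bar x)\mid\langle a(z),b(\mu)\rangle>0\}.$$

All finite subsets of this set belong to $\mathcal F$. Finally, the linear function $\langle b(\cdot),b(\mu)\rangle$ is positive at both ends of the segment. □

We now compare (9) with a second system of the same type, whose data are marked by a tilde.

**Theorem 2.** *Let $g,\tilde g:\mathbb R^n\times T\to\mathbb R$ be continuous with continuous $x$-gradients, where $T$ is a compact metric space. Let $\bar x\in M(0)$ and $\tilde x\in\tilde M(0)$. Assume that*

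1. *$I(\bar x)=\tilde I(\tilde x)$ and $\mathcal F=\tilde{\mathcal F}$;*
2. *there is a continuous injection $\varphi$ from a neighborhood of $\tilde x$ in $\tilde M(0)$ into $M(0)$, with $\varphi(\tilde x)=\bar x$ and $\tilde I(x)\subseteq I(\varphi(x))$ for all $x$ in its domain.*

*If $\tilde M$ is calm at $(0,\tilde x)$, then $M$ is calm at $(0,\bar x)$. In particular, if $\varphi$ is a homeomorphism onto a neighborhood of $\bar x$ in $M(0)$ and $\tilde I=I\circ\varphi$, then the two calmness properties are equivalent.*

*Proof.* Restrict $\varphi$ to a compact neighborhood $Q$ of $\tilde x$ in $\tilde M(0)$, and put

$$K':=\{(\varphi(x),\mu)\mid x\in Q,\ \operatorname{supp}\mu\subseteq\tilde I(x)\}.$$

By assumption 2, this is a compact subset of $K$ with convex sections. It is homeomorphic to the part of $\tilde K$ over $Q$. Consider its subsets

$$Z_1:=\{(\bar x,\mu)\in K'\mid\tilde b(\mu)=0\},\qquad Z_2:=\{(\bar x,\mu)\in K'\mid b(\mu)=0\}=Z\cap K'.$$

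By Theorem 1 applied to $\tilde g$, the set $Z_1$ is $n$-essential in $K'$. By the same theorem applied to $g$, it suffices to show that $Z_2$ is $n$-essential in $K'$.

We use Lemma 1 with the self-maps of $K'$ given by

$$f(x,\mu):=(x,\tilde R\mu),\qquad h(x,\mu):=(x,R\mu).$$

Join the identity to $h\circ f$ by moving $\mu$ first along $[\mu,\tilde R\mu]$ and then along $[\tilde R\mu,R\tilde R\mu]$. All these maps fix $x$ and do not enlarge supports. So they act on $K'$, and the hypotheses of Lemma 1 need checking only at $x=\bar x$.

By assumption 1, both systems have the same one-sided measures. By Lemma 3, neither $b$ nor $\tilde b$ vanishes on such a measure.

If $b(\mu)\ne0$, then $R\mu$ is one-sided, so $h(\bar x,\mu)\notin Z_1$. If $\tilde b(\mu)\ne0$, then $\tilde R\mu$ is one-sided, so $f(\bar x,\mu)\notin Z_2$.

In the latter case, $\tilde b$ has no zero on the first segment of the homotopy, by Lemma 3. Also $R\tilde R\mu\neq0$, because $b(\tilde R\mu)\ne0$. Hence the measures on the second segment are nonzero and dominated by $\tilde R\mu$. They are therefore one-sided, and $\tilde b$ has no zero there either. Thus Lemma 1 applies.

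The last assertion follows by exchanging the two systems. □

*Remark 2.* Continuity of the gradients cannot be dropped. The inequalities $x^2\sin(1/x)\le0$ and $x^4\sin(1/x)\le0$, with value $0$ at the origin, have the same feasible and active points. Both functions have derivative zero at the origin. The first system is calm there, as follows from $|\sin s|\ge\frac2\pi d_{\pi\mathbb Z}(s)$. The second is not, by [10, Proposition 3].

Nor is there an analogue of Theorem 2 for Hölder error bounds. The inequalities $x^2\le0$ and $x^4\le0$ have the same topological data but different exponents.

### 3.2. Calmness of finite inequality systems

Let now $T=\{1,\dots,m\}$, so that $Y=\mathbb R^m$ with the maximum norm. We discard inactive constraints and assume $g(\bar x)=0$. Write $A$ for the matrix with rows $a_i:=\nabla g_i(\bar x)$. In this case the criterion can be stated without cohomology. Put

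$$E:=\big\{(x,v)\mid x\in M(0),\ v\in\operatorname{cone}\{a_i\mid i\in I(x)\}\big\},$$

where "cone" is the convex conic hull and $\operatorname{cone}\emptyset=\{0\}$. Note that the gradients are taken at $\bar x$, not at $x$.

**Theorem 3.** *Let $g\in\mathcal C^1(\mathbb R^n,\mathbb R^m)$, $\Lambda=\mathbb R^m_-$ and $g(\bar x)=0$. The following are equivalent:*

1. *$M$ is calm at $(0,\bar x)$.*
2. *Some open neighborhood of $(\bar x,0)$ in $E$ is homeomorphic to $\mathbb R^n$.*
3. *There is a continuous injection $\mathbb R^n\to E$ whose image contains $(\bar x,0)$.*

*Proof.* Let $\bar x=0$. By Carathéodory's reduction to linearly independent rows, there is a constant $c>0$ with the following property. Every vector $A^T\xi$ equals $A^T\mu$ for some $\mu$ with

$$\|\mu\|_1\le c\|A^T\xi\|,\qquad\mu_i\ne0\ \Rightarrow\ \mu_i\xi_i>0.\tag{10}$$

Choose a closed ball $B$ around $0$ on which $\|\nabla g_i-a_i\|\le(2c)^{-1}$ for all $i$. By the mean value theorem,

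$$\langle\mu,g(x')-g(x)\rangle\ge\tfrac12\|x'-x\|^2\tag{11}$$

whenever $x,x'\in B$, $x'-x=A^T\mu$ and $\|\mu\|_1\le c\|x'-x\|$.

Let $E_B$ be the part of $E$ over $B$. It is closed, and $\Phi(x,v):=x+v$ is proper on it. We claim that $\Phi$ is injective on $E_B$. Suppose that

$$x+A^T\lambda=x'+A^T\lambda',$$

with $\lambda,\lambda'\ge0$ supported in $I(x)$ and $I(x')$, respectively. Apply (10) to $\xi=\lambda-\lambda'$. If $\mu_i>0$, then $g_i(x)=0\ge g_i(x')$. If $\mu_i<0$, then $g_i(x')=0\ge g_i(x)$. So the left side of (11) is nonpositive, and $x=x'$. Thus $\Phi$ is a homeomorphism of $E_B$ onto its image.

Assume 3. By Brouwer's invariance of domain, $\Phi(E_B)$ contains a neighborhood of $0$. So every small $p$ has the form $x+v$ with $(x,v)\in E_B$. By (10), we can write $v=A^T\lambda$ with $\lambda\ge0$ supported in $I(x)$ and $\|\lambda\|_1\le c\|v\|$. Then (11) gives

$$\tfrac12\|v\|^2\le\langle\lambda,g(p)\rangle\le c\|v\|\max_ig_i(p)^+.$$

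Since $d_{M(0)}(p)\le\|v\|$, this proves 1.

Assume 1. By Lemma 2 and the continuity of $\nabla g$, there is $\gamma>0$ such that

$$\|A^T\lambda\|\ge\gamma\quad\text{for all }x\notin M(0)\text{ near }0\text{ and all }\lambda\in\partial d_\Lambda(g(x)).\tag{12}$$

For small $p\ne0$ put $t:=4\|p\|/\gamma$. Apply Kakutani's theorem to $x\mapsto p-tA^T\partial d_\Lambda(g(x))$ on the ball around $0$ of radius $\|p\|+t\max_i\|a_i\|$. We obtain

$$p=x+tA^T\lambda,\qquad\lambda\in\partial d_\Lambda(g(x)),\qquad\|x\|=O(\|p\|).$$

The subgradient inequality gives $\langle\lambda,g(x)\rangle\ge0$. Hence $\langle A^T\lambda,x\rangle\ge-\frac\gamma4\|x\|$ when $p$ is small, and

$$\|x\|^2=\langle p,x\rangle-t\langle A^T\lambda,x\rangle\le2\|p\|\|x\|.$$

It follows that $\|A^T\lambda\|\le3\|p\|/t<\gamma$. By (12), $x$ is feasible, and so $(x,tA^T\lambda)\in E_B$. Thus $\Phi(E_B)$ contains a neighborhood of $0$, which proves 2.

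Finally, 2 implies 3. □

For one inequality with $a_1=0$ we have $E=M(0)\times\{0\}$, so calmness means that $\bar x$ is an interior point of $M(0)$. This recovers [10, Proposition 3] in $\mathbb R^n$. If $\bar x$ is isolated in $M(0)$, then $E$ is locally $\{\bar x\}\times\operatorname{cone}\{a_1,\dots,a_m\}$, so calmness means that this cone is $\mathbb R^n$.

We next make the criterion combinatorial. Call a finite triangulation of a compact neighborhood of $\bar x$ in $M(0)$ *adapted* if $\bar x$ is a vertex and the zeros of each $g_i$ form a subcomplex. Such triangulations exist when $g$ is real analytic or semialgebraic ([15]).

Let $\mathcal L$ be the link of $\bar x$, including the empty simplex. For $\sigma\in\mathcal L$, let $I(\sigma)$ consist of the indices $i$ such that $g_i$ vanishes on the simplex spanned by $\bar x$ and $\sigma$. On the disjoint union of $T$ and the vertex set of $\mathcal L$, define the simplicial complex

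$$\Sigma:=\{\sigma\cup S\mid\sigma\in\mathcal L,\ S\in\mathcal F,\ S\subseteq I(\sigma)\}.$$

**Theorem 4.** *In the setting of Theorem 3, suppose that an adapted triangulation is given. Then $M$ is calm at $(0,\bar x)$ if and only if $\tilde H_{n-1}(\Sigma;\mathbb Z_2)\ne0$.*

*Proof.* Let $K_1$ be the part of $K$ over the triangulated neighborhood, and put

$$K_2:=\{(x,\lambda)\in K_1\mid\operatorname{supp}\lambda\in\mathcal F\}.$$

The set $K_2$ is compact and meets $Z$ only in $(\bar x,0)$. By Lemma 3, the map $(x,\lambda)\mapsto(x,R\lambda)$ sends $K_1$ into $K_2$. The linear homotopy between this map and the identity preserves both $K_2$ and $K_1\setminus Z$. So Lemma 1 applies, in both directions, to this map and the inclusion $K_2\subseteq K_1$. By Theorem 1, $M$ is calm if and only if $(\bar x,0)$ is $n$-essential in $K_2$.

A feasible point $x$ near $\bar x$ is determined by its barycentric coordinates at the vertices of $\mathcal L$. If their support is $\sigma$, then $I(x)=I(\sigma)$. These coordinates and $\lambda$ identify $K_2$, near $(\bar x,0)$, with the set of small nonnegative vectors whose support belongs to $\Sigma$. This is a neighborhood of the vertex in the cone over $\Sigma$. Now apply (E2). □

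*Example 1.* Consider $g(x)=(x_2-x_1^2,\,-x_2-x_1^2,\,-x_1)$ at $\bar x=0$, as in [10, Sect. 3.4]. The link is an arc, with constraint 1 active at one end and constraint 2 at the other. The maximal members of $\mathcal F$ are $\{1,3\}$ and $\{2,3\}$. Hence $\Sigma$ is a circle, formed by the arc and a path through the vertices $1,3,2$. So $M$ is calm.

For the cusp $0\le x_2\le x_1^3$ the link is the same, but there is no vertex 3. Then $\Sigma$ is an arc, and calmness fails.

*Example 2.* In $\mathbb R^3$, at $\bar x=0$, consider the two systems given by

$$g_1=-x_2,\qquad g_2=x_2-x_1x_3,\qquad g_3=-x_3,$$

together with either $g_4=-x_1$ or $g_4=-x_1-x_3^2$. They have the same Jacobian at $0$ and the same feasible set

$$\{x\mid x_1\ge0,\ x_3\ge0,\ 0\le x_2\le x_1x_3\}.$$

Both satisfy (ACQ) at the origin and (MFCQ) at every other feasible point. Both violate condition 2 of the Introduction, since $\mathcal F$ consists of the sets not containing $\{1,2\}$.

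The link is a disc bounded by two arcs, on which constraints 1 and 2 are active, respectively. The arcs meet at a point $P$ on the $x_3$-axis and a point $Q$ on the $x_1$-axis. Constraint 3 is active at $Q$. Constraint 4 is active at $P$ in the first system only.

Joining the two arcs to the vertices 1 and 2 enlarges the link to a disc with boundary $P,1,Q,2$. For the first system, the rest of $\Sigma$ is the suspension of the path $Q,3,4,P$ with poles 1 and 2. So $\Sigma$ is a 2-sphere, and the system is calm.

For the second system the path stops at 4. So $\Sigma$ is a disc, and the system is not calm. Indeed, $(-t^2,0,t)$ has residual $t^3$ and distance $t^2$ from the feasible set, for $t>0$.

### 3.3. Failure for finite unions of polyhedra

Let $\Lambda=\bigcup_j\Lambda_j\subseteq\mathbb R^m$ be a finite union of convex polyhedra, and let $g$ be of class $\mathcal C^1$. Denote by $\mathcal N$ the family of cones that equal $N_{\Lambda_j}(g(x_k))$, for some $j$ with $g(x_k)\in\Lambda_j$, along a sequence of boundary points $x_k\ne\bar x$ of $M(0)$ converging to $\bar x$. Theorem 2 of [10] asserts calmness under (ACQ) and

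$$N\cap\ker\nabla g(\bar x)^T=\{0\}\quad\forall N\in\mathcal N.\tag{13}$$

The next example disproves this assertion. It also shows that, for such $\Lambda$, the pair $(K,Z)$ does not determine calmness.

*Example 3.* Let $\bar x=0\in\mathbb R^2$ and

$$g(x)=(x_2,\ x_1^2-x_2,\ x_2-\theta(x_1)),\qquad\Lambda_1=\{0\}\times\mathbb R_+^2,\qquad\Lambda_2=\mathbb R_+\times\{0\}\times\mathbb R_+ .$$

This is one complementarity condition and one inequality. Take either $\theta(s)=s^2/2$ or $\theta(s)=s^4$.

In both cases, $M(0)$ is the parabola $x_2=x_1^2$ near the origin, and $\nabla g(0)h=(h_2,-h_2,h_2)$. The linearized cone is $\mathbb R\times\{0\}$, so (ACQ) holds. At small feasible $x\ne0$ one has $g(x)\in\Lambda_2\setminus\Lambda_1$, with normal cone $\{0\}\times\mathbb R\times\{0\}$. Hence (13) holds, and the two systems have the same pair $(K,Z)$ near $\bar x$.

For $\theta(s)=s^4$ we get $g(t,0)=(0,t^2,-t^4)$. The residual is at most $t^4$, whereas $d_{M(0)}(t,0)\ge t^2/2$ for small $t$. So $M$ is not calm.

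For $\theta(s)=s^2/2$ we use $d_{M(0)}(x)\le|x_1^2-x_2|\le d_{\Lambda_2}(g(x))$. With $\delta:=d_{\Lambda_1}(g(x))$, we also have $|x_2|\le\delta$ and $x_1^2/2-x_2\le\delta$. These give $|x_1^2-x_2|\le5\delta$. So $M$ is calm.

*Remark 3.* The proof in [10] uses its identity (16), which discards the pieces $\Lambda_j$ not containing $g(x)$. That identity holds only on a neighborhood of $x$, and the neighborhood may shrink as $x\to\bar x$. The difficulty does not arise for a single polyhedron, so the criterion quoted in our Introduction is unaffected.

The inclusion $N_{M(0)}(\bar x)\subseteq\nabla g(\bar x)^TN_\Lambda(g(\bar x))$ of [10, Theorem 5] also remains true under (ACQ) and (13). To see this, let $v_k\in\hat N_{M(0)}(x_k)$ with $x_k\to\bar x$ and $v_k\to v\ne0$.

If $x_k=\bar x$ infinitely often, then $v$ is polar to the linearized cone, by (ACQ). The linearized system is calm by [20], and [9, Theorem 4.1] provides the required multiplier.

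Otherwise, for large $k$, the cone $N_\Lambda(g(x_k))$ lies in the union of the members of $\mathcal N$. By (13) and [21, Theorem 6.14], $v_k=\nabla g(x_k)^T\lambda_k$ with bounded $\lambda_k\in N_\Lambda(g(x_k))$. It remains to pass to the limit.

## 4. Applications

### 4.1. A topological Abadie condition

Condition (ACQ) asks the feasible set to be tangent to its linearization, and this does not imply calmness. A continuous embedding of the linearization does imply it, provided that active constraints stay active.

**Corollary 1.** *In the setting of Theorem 3, let $C:=\{h\mid Ah\le0\}$, and let $J\subseteq T$ be any index set whose inequalities already define $C$. Suppose that $\varphi$ is a continuous injection from a neighborhood of $0$ in $C$ into $M(0)$, with $\varphi(0)=\bar x$ and*

$$i\in J,\ \langle a_i,h\rangle=0\quad\Longrightarrow\quad g_i(\varphi(h))=0 .$$

*Then $M$ is calm at $(0,\bar x)$, and $N_{M(0)}(\bar x)=A^T\mathbb R^m_+$.*

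*Proof.* Let $\Pi$ be the Euclidean projection onto $C$. The vector $p-\Pi p$ is a nonnegative combination of those $a_i$, $i\in J$, which are orthogonal to $\Pi p$. Hence

$$p\mapsto(\varphi(\Pi p),\,p-\Pi p)$$

is a continuous injection of a small open ball into $E$, and it sends $0$ to $(\bar x,0)$. Theorem 3 yields calmness. The inclusion "$\subseteq$" for the normal cone follows from [9, Theorem 4.1]. The reverse inclusion always holds. □

For example, consider finitely many $\mathcal C^1$ equations whose Jacobian has rank $r$ at $\bar x$. They form a calm system as soon as the solution set contains a topological open $(n-r)$-ball through $\bar x$. This is a topological converse to the theorem of [2].

For the infinite system (9), Theorem 2 gives a corresponding statement. If the linearized system $g(\bar x,z)+\langle a(z),h\rangle\le0$, $z\in T$, is calm at $h=0$, and its feasible set embeds into $M(0)$ as in assumption 2, then (9) is calm at $\bar x$.

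### 4.2. Error bounds for faces of convex cones

Theorem 1 is informative even when $g$ is linear. Following [16], a face $F$ of a closed convex cone $C\subseteq\mathbb R^m$ is called *amenable* if there is $L>0$ with

$$d_F(x)\le L\,d_C(x)\quad\forall x\in\operatorname{span}F.$$

This property underlies error bounds for conic systems without constraint qualifications. For exposed faces it depends only on the topology of the orthogonality relation.

**Corollary 2.** *Let $C$ and $\tilde C$ be closed convex cones in Euclidean spaces. Let $\varphi:C\to\tilde C$ and $\psi:C^0\to\tilde C^0$ be homeomorphisms with $\|\varphi(x)\|=\|x\|$ and $\|\psi(\lambda)\|=\|\lambda\|$, such that*

$$\langle\lambda,x\rangle=0\iff\langle\psi(\lambda),\varphi(x)\rangle=0\qquad\forall x\in C\ \ \forall\lambda\in C^0.$$

*Then an exposed face $F$ of $C$ is amenable if and only if the exposed face $\varphi(F)$ of $\tilde C$ is amenable.*

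*Proof.* If $\lambda_0$ exposes $F$, then $\psi(\lambda_0)$ exposes $\varphi(F)$. The two faces are homeomorphic, so they have the same dimension $n$. The case $n=0$ is trivial.

By homogeneity, $F$ is amenable exactly when (1) is calm at the origin for $\Lambda=C$ and the inclusion map $g:\operatorname{span}F\to\mathbb R^m$. For this system,

$$K=\{(x,\lambda)\in F\times C^0\mid\langle\lambda,x\rangle=0,\ \|\lambda\|\le1\},\qquad Z=\{(0,\lambda)\in K\mid\lambda\perp F\}.$$

The map $(\varphi,\psi)$ carries this pair homeomorphically onto the pair belonging to $\varphi(F)$. Theorem 1 completes the proof. □
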